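# Variational sets: a short proof of higher-order necessary conditions in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the higher-order necessary conditions of Anh, Khanh and Tung for local Benson-proper solutions of set-valued problems. One identity reduces every order to the first. It treats the objective, the constraint and both types of variational sets, and also covers Q-minimal solutions for convex Q. Two hypotheses are taken in the form that the original argument uses. The lower-order directions lie in the relevant cones, not merely in their closures. When the ordering cone has only a weakly compact base, convexity is assumed for the local image. Examples show that the printed statement fails if either point is read literally. For a separable objective space we remove the assumptions on the base and on convexity.

**Keywords:** Variational sets, higher-order necessary conditions, Benson-proper efficiency, Q-minimality, cone separation.

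**Mathematics Subject Classifications** 49J53, 90C29.

## 1. Introduction

A necessary optimality condition for a nonsmooth problem often says that some approximation of the data misses an open cone of improving directions. The variational sets of Khanh and Tuan [1, 2] provide such approximations of every order. Anh, Khanh and Tung [3] developed their calculus and derived necessary conditions for Benson-proper solutions [4] and Q-minimal solutions [5].

Their principal optimality result, [3, Theorem 4.1], has two parts. The first gives a cone separating the image from the negative ordering cone, and is quoted from Dauer and Saleh [6]. The second gives the higher-order conditions. For it, the expansions of the objective and of the constraint are each rewritten as a normalized difference quotient, to which a lemma on conical neighborhoods is applied.

This note proves both parts directly. For the second part we use the identity

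$$a+ta_1+\dots+t^ka_k=\sum_{i=1}^k t^i\Big(a_i+\frac{a}{kt^i}\Big).\tag{1}$$

Each direction receives an equal share of the base point $a$ and can then be examined alone, so the normalized quotients and the neighborhood lemma are no longer needed. The outer argument by contradiction is that of [3], and the convexity facts behind (1) are familiar from the theory of tangent sets [7, Chapter 4]. For the first part we write out the classical dilating-cone construction of Henig [8] and Borwein and Zhuang [9].

The printed statement of [3, Theorem 4.1] is false if read literally, and our statement differs from it at two points.

- It places the lower-order directions on the boundaries of certain cones, while its proof writes them as elements of these cones. The cones need not be closed, and the conclusion can then fail (Example 4.1). We assume membership, and drop all other requirements on the directions.
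- In the weakly compact case it assumes convexity of the whole image, while the separation is applied to the local image. We assume convexity of the cone generated by the local image. The printed assumption suffices for separable spaces (Proposition 4.1), but not in general (Example 4.2).

Section 2 recalls the variational sets, and Section 3 contains the complete proof. Section 4 examines the hypotheses and is not used in that proof.

Throughout, $X$, $Y\ne\{0\}$ and $Z$ are real normed spaces, and $C\subseteq Y$, $D\subseteq Z$ are closed pointed convex cones with nonempty interior. We write $d(y,M)$ for the distance from $y$ to a set $M$, and

$$\operatorname{cone}M=\bigcup_{\lambda\ge0}\lambda M,\qquad \operatorname{cone}_+M=\bigcup_{\lambda>0}\lambda M,\qquad M(a)=\operatorname{cone}(M+a).$$

A base of $C$ is a convex set $B$ with $C=\operatorname{cone}B$ and $0\notin\operatorname{cl}B$.

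## 2. Variational sets

Let $H$ be a set-valued map from $X$ to a normed space, $p_0\in H(x_0)$ and $m\ge1$. We need only the sequential definitions.

**Definition 2.1** (See [1]). A vector $w$ belongs to $V^m(H,x_0,p_0,w_1,\dots,w_{m-1})$ if there are $x_n\to x_0$, $t_n\to0^+$ and $w'_n\to w$ with

$$p_0+\sum_{i=1}^{m-1}t_n^iw_i+t_n^mw'_n\in H(x_n).$$

**Definition 2.2** (See [1]). A vector $w$ belongs to $W^m(H,x_0,p_0,w_1,\dots,w_{m-1})$ if there are such sequences with

$$\sum_{i=1}^{m-1}t_n^{i-1}w_i+t_n^{m-1}w'_n\in\operatorname{cone}_+(H(x_n)-p_0).$$

## 3. Necessary conditions in vector optimization

For $F:X\to2^Y$ and $G:X\to2^Z$ consider the problem

$$\text{(P)}\qquad \min F(x)\quad\text{subject to}\quad G(x)\cap-D\ne\emptyset.$$

Let $A$ be its feasible set. Put $F_+(x)=F(x)+C$ and $(F,G)_+(x)=F_+(x)\times(G(x)+D)$. Fix $x_0\in A$, $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap-D$.

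The pair $(x_0,y_0)$ is a *local Benson-proper solution* if, for some neighborhood $U$ of $x_0$, the cone

$$K=\operatorname{cl}\operatorname{cone}\big(F(U\cap A)+C-y_0\big)$$

satisfies $K\cap-C=\{0\}$. Given a nonempty open cone $Q\ne Y$, the pair is a *local Q-minimal solution* if $(F(U\cap A)-y_0)\cap-Q=\emptyset$ for some neighborhood $U$ of $x_0$.

**Lemma 3.1.** *Let $P\ni0$ be a convex cone with nonempty interior in a normed space. Let $k\ge1$, $a\in-P$ and $a_1,\dots,a_{k-1}\in-P(a)$. If $b_n\to b\in-\operatorname{int}P(a)$ and $t_n\to0^+$, then, for large $n$,*

$$a+t_na_1+\dots+t_n^{k-1}a_{k-1}+t_n^kb_n\in-\operatorname{int}P.$$

**Proof.** By the definition of $P(a)$, we have $a_i+\lambda_ia\in-P$ for some $\lambda_i\ge0$. Take $e\in\operatorname{int}P$ so small that $b+e\in-P(a)$. Then $b+\lambda a\in-P-e\subseteq-\operatorname{int}P$ for some $\lambda\ge0$, so $b_n+\lambda a\in-\operatorname{int}P$ for large $n$. Since $a\in-P$, these memberships persist when $\lambda_i$ and $\lambda$ are increased.

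Now use (1) with $t=t_n$ and $a_k=b_n$. Each coefficient $1/(kt_n^i)$ tends to infinity. Hence, for large $n$, every summand lies in $-P$ and the last lies in $-\operatorname{int}P$. □

### 3.1. Benson-proper solutions

**Theorem 3.1.** *Let $(x_0,y_0)$ be a local Benson-proper solution of* (P)*, with $U$ and $K$ as above. Assume either that $C$ has a compact base, or that $C$ has a weakly compact base and $K$ is convex (as it is when $F_+(U\cap A)$ is convex). Write*

$$V^m=V^m\big((F,G)_+,x_0,(y_0,z_0),(u_1,v_1),\dots,(u_{m-1},v_{m-1})\big),$$

*and likewise $W^m$. Then the following hold.*

(i) *There is a closed pointed convex cone $S$ with $C\setminus\{0\}\subseteq\operatorname{int}S$ and $K\cap-\operatorname{int}S=\emptyset$.*

(ii) *For every such $S$, we have $V^1\cap-\operatorname{int}(S\times D(z_0))=\emptyset$. If $m\ge2$, $u_1\in-S$, $u_2,\dots,u_{m-1}\in-S(u_1)$ and $v_1,\dots,v_{m-1}\in-D(z_0)$, then*

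$$V^m\cap-\operatorname{int}\big(S(u_1)\times D(z_0)\big)=\emptyset.$$

(iii) *For every such $S$, we have $W^1\cap-\operatorname{int}(S\times D)=\emptyset$. If $m\ge2$, $(u_1,v_1)\in-(S\times D)$ and $(u_i,v_i)\in-(S(u_1)\times D(v_1))$ for $2\le i<m$, then*

$$W^m\cap-\operatorname{int}\big(S(u_1)\times D(v_1)\big)=\emptyset.$$

**Proof.** (i) The continuous function $d(\cdot,-K)$ is positive on the base $B$. If $K$ is convex, this function is convex and hence weakly lower semicontinuous. Under either assumption it therefore has a minimum $\rho>0$ on $B$. The set

$$B'=\{y\mid d(y,B)\le\rho/2\}$$

is closed, bounded and convex. It contains $B$ in its interior and misses $-K$, so $0\notin B'$.

Put $S=\operatorname{cone}B'$. This cone is convex and pointed because $B'$ is convex and omits $0$. It is closed because $B'$ is closed, bounded and bounded away from $0$. Finally, $C\setminus\{0\}\subseteq\operatorname{int}S$, $K\cap-S=\{0\}$ and $0\notin\operatorname{int}S$.

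(ii) We first note that

$$\text{no }x\in U\text{ and }(y,z)\in(F,G)_+(x)\text{ satisfy }y-y_0\in-\operatorname{int}S\text{ and }z\in-D.\tag{2}$$

Indeed, $z\in-D$ makes $x$ feasible, and then $y-y_0\in K$.

Suppose $(u,v)$ lies in the intersection in question. Definition 2.1 gives $x_n\to x_0$, $t_n\to0^+$, $(u'_n,v'_n)\to(u,v)$ and $(y_n,z_n)\in(F,G)_+(x_n)$ with

$$\frac{y_n-y_0}{t_n}=\sum_{i=1}^{m-1}t_n^{i-1}u_i+t_n^{m-1}u'_n,\qquad z_n=z_0+\sum_{i=1}^{m-1}t_n^iv_i+t_n^mv'_n.$$

For large $n$ the first vector lies in $-\operatorname{int}S$, by Lemma 3.1 with $a=u_1$ (by openness if $m=1$). The second lies in $-D$, by the lemma with $a=z_0$. This contradicts (2).

(iii) For $(u,v)$ in the intersection, Definition 2.2 gives such sequences and numbers $h_n>0$ with

$$h_n(y_n-y_0,\,z_n-z_0)=\sum_{i=1}^{m-1}t_n^{i-1}(u_i,v_i)+t_n^{m-1}(u'_n,v'_n).$$

Apply Lemma 3.1 with $a=u_1$ and with $a=v_1$ (or openness if $m=1$). For large $n$ we get $y_n-y_0\in-\operatorname{int}S$ and $z_n\in z_0-D\subseteq-D$, contrary to (2). □

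**Remark 3.1.** Parts (i) and (ii) correspond to [3, Theorem 4.1], and (iii) to [3, Theorem 4.2]. Our directions need not be boundary points or belong to variational sets of lower order. Whenever $S(u_1)$, $D(z_0)$ and $D(v_1)$ are closed, the printed hypotheses on the directions imply ours.

### 3.2. Q-minimal solutions

The same argument gives the counterpart of [3, Theorems 4.4 and 4.5].

**Theorem 3.2.** *Let $(x_0,y_0)$ be a local Q-minimal solution of* (P)*. Form $V^m$ and $W^m$ with $(F,G)(x)=F(x)\times G(x)$ in place of $(F,G)_+$.*

(i) *We have $V^1\cap-(Q\times\operatorname{int}D(z_0))=\emptyset$ and $W^1\cap-(Q\times\operatorname{int}D)=\emptyset$.*

(ii) *If $Q$ is convex, the separations in Theorem 3.1* (ii) *and* (iii) *hold with $S=\operatorname{cl}Q$, under the same conditions on the directions. In particular they hold with the smaller cone $Q(u_1)$ in place of $S(u_1)$.*

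**Proof.** By Q-minimality, (2) holds with $(F,G)$ and $Q$ in place of $(F,G)_+$ and $\operatorname{int}S$. For $m=1$ the preceding proof used only that $\operatorname{int}S$ is an open cone, which gives (i). If $Q$ is convex, then $S=\operatorname{cl}Q$ is a convex cone with interior $Q$, and the proof applies for every $m$. □

## 4. On the assumptions

### 4.1. The directions

The first example is an instance of the envelope-like effect found by Kawasaki [10]. See [11] for this effect in set-valued optimization.

**Example 4.1** (Boundary Directions Outside the Cone). Let $X=Y=\mathbb R$, $C=\mathbb R_+$, $Z=\mathbb R^3$ and

$$-D=\{(a,b,c)\mid a,c\ge0,\ ac\ge b^2\},\quad F(x)=\{-x^2\},\quad G(x)=\{(1,x,x^2/2)\}.$$

Then $A=\{0\}$, so $(x_0,y_0)=(0,0)$ is Benson-proper. Here $z_0=(1,0,0)$, the only choice of $S$ is $\mathbb R_+$, and

$$-D(z_0)=\{(a,b,c)\mid c>0\}\cup\mathbb Rz_0.$$

Put $u_1=0$, $v_1=(0,1,0)$ and $w=(-1,(0,0,\tfrac12))$. The single value of $(F,G)$ at $t$ is $(y_0,z_0)+t(u_1,v_1)+t^2w$. Thus $(u_1,v_1)\in V^1\cap-\operatorname{bd}(S\times D(z_0))$, as [3, Theorem 4.1] requires. Nevertheless,

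$$w\in V^2\cap-\operatorname{int}(S(u_1)\times D(z_0)).$$

The cause is that $v_1\notin-D(z_0)$.

**Remark 4.1.** One can say exactly which directions Lemma 3.1 tolerates. For $a\in-P$ and arbitrary $a_i$, put $g(t)=a+\sum_{i=1}^{k-1}t^ia_i$. The conclusion of the lemma holds for all admissible $b_n$ and $t_n$ if and only if $d(g(t),-P)=o(t^k)$.

For necessity, take $b_n=-\varepsilon e$ with $e\in\operatorname{int}P$ and $\varepsilon>0$ arbitrary. For sufficiency, write $g(t_n)+t_n^kb_n=g_n+t_n^kb'_n$ with $g_n\in-P$, $g_n\to a$ and $b'_n\to b$. With $\lambda$ as in the lemma, $b'_n+\lambda g_n\in-\operatorname{int}P$ for large $n$, and $\lambda$ may be increased to $t_n^{-k}$. Theorems 3.1 and 3.2 extend, with the same proofs, to directions that satisfy this distance condition in both applications of the lemma.

### 4.2. Convexity and the base

For separable $Y$, Theorem 3.1 needs neither a base nor convexity. The finite-dimensional case is due to Henig [8], and other conditions linking Benson and Henig properness are studied in [12]. The local functionals below are, up to sign, oriented distances [13]. In [14] finitely many local separators are combined by a maximum. We use a series, which preserves convexity of the separating cone.

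**Proposition 4.1** (Separable Spaces). *If $Y$ is separable, the conclusions of Theorem 3.1 hold for every local Benson-proper solution.*

**Proof.** Only (i) needs proof. For $c\in C\setminus\{0\}$ choose an open ball $B_c$ about $c$ that misses $-K$. Since $K+C\subseteq K$, the open convex cone $C+\operatorname{cone}_+B_c$ also misses $-K$. It contains $c$, and its closure contains $C$. By separability, a sequence $O_1,O_2,\dots$ of these cones covers $C\setminus\{0\}$. Put

$$\psi_j(y)=\inf\{\langle y^*,y\rangle\mid \|y^*\|=1,\ y^*\ge0\text{ on }O_j\},\qquad \psi=\sum_j2^{-j}\psi_j.$$

By the Hahn–Banach theorem, the infimum is over a nonempty set and $\psi_j\le0$ outside $O_j$. Each $\psi_j$ is superlinear, 1-Lipschitz, positive on $O_j$ and nonnegative on $C$. Hence $\psi$ is continuous, superlinear, positive on $C\setminus\{0\}$ and nonpositive on $-K$.

The closed convex cone $S=\{y\mid\psi(y)\ge d(y,C)\}$ thus contains $C\setminus\{0\}$ in its interior. If $\pm y\in S$, then

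$$d(y,C)+d(-y,C)\le\psi(y)+\psi(-y)\le0,$$

so $y=0$. Therefore $S$ is pointed and $0\notin\operatorname{int}S$. Finally, $S\cap-K\subseteq C\cap-K=\{0\}$. □

Without separability, convexity of $F_+(A)$ cannot replace that of $K$. To show this we use the theorem of Davis, Figiel, Johnson and Pełczyński [15]: *every weakly compact subset of a Banach space lies in the image of the closed unit ball of a reflexive space under a continuous linear injection.* The idea of building nonseparable counterexamples from compact families of finite sets is borrowed from Banach space theory, see [16].

**Example 4.2** (Convexity of the Whole Image Is Not Enough). Let $\mathcal E$ consist of the empty set and the finite sets $E\subseteq[0,1]$ with $|E|\operatorname{diam}E\le1$. This family is closed under taking subsets. A set all of whose finite subsets lie in $\mathcal E$ is finite, since two distinct points bound its size. So the indicators $1_E$, $E\in\mathcal E$, form a bounded, pointwise compact, and hence weakly compact subset of $c_0([0,1])$.

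By [15] they lie in the unit ball of a reflexive space $R$ continuously embedded in $c_0([0,1])$. Replace the norm of $R$ by its maximum with the supremum norm. We still have $\|1_E\|\le1$, and the evaluations $e_s\in R^*$, $s\in[0,1]$, now have norm at most $1$. Set

$$Y=\mathbb R\times R^*,\qquad C=\{(r,h)\mid\|h\|\le r\},\qquad k_E=\Big(1-|E|,\ \sum_{s\in E}e_s\Big).$$

The cone $C$ has nonempty interior and the weakly compact base $\{(1,h)\mid\|h\|\le1\}$.

Let $X=Z=\mathbb R$, $D=\mathbb R_+$ and $G\equiv\{0\}$. Put $F(1)=Y$, and $F(x)=\{0\}\cup\{k_E\mid\emptyset\ne E\in\mathcal E\}$ for $x\ne1$. Then $F_+(A)=Y$ is convex.

*The pair $(0,0)$ is locally Benson-proper, with $U=(-1,1)$.* Suppose that $\lambda_nk_{E_n}+c_n\to-(r,h)$, where $\lambda_n\ge0$ and $c_n,(r,h)\in C$. If $f_n\in R$ satisfies $\|f_n\|\le1$ and $\sum_{s\in E_n}f_n(s)\ge|E_n|-1$, then the functional $(r',h')\mapsto r'+h'(f_n)$ is nonnegative on $C$ and at $k_{E_n}$. These functionals are uniformly bounded, so

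$$\limsup_n\,(r+h(f_n))\le0.\tag{3}$$

After passing to a subsequence, one of two cases occurs.

- The size $|E_n|=N$ is constant. Take $f_n=(1-1/N)1_{E_n}$. Then $r+h(f_n)\ge r/N$.
- The size tends to infinity and $E_n$ shrinks to a point $s_0$. Take $f_n=1_{E_n\setminus\{s_0\}}$. This bounded sequence tends to $0$ pointwise, hence weakly by reflexivity. So $r+h(f_n)\to r$.

In both cases (3) gives $r=0$, and so $(r,h)=0$.

*No cone $S$ as in Theorem 3.1* (i) *exists, for any $U$.* Let $S$ be a convex cone with $C\setminus\{0\}\subseteq\operatorname{int}S$. Since $(1,-e_s)\in C\setminus\{0\}$, each $s$ has a positive integer $N_s$ with $(1-1/N_s,-e_s)\in\operatorname{int}S$. Some value $N$ is taken for infinitely many $s$. These points accumulate, so $N$ of them form a set $E\in\mathcal E$. Summing over $E$ gives $-k_E\in\operatorname{int}S$, although $k_E\in F(0)\subseteq K$.

Lastly, convexity of $Q$ is needed in Theorem 3.2 (ii) already for $m=2$, although [3, Theorems 4.4 (ii) and 4.5 (ii)] omit it.

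**Example 4.3** (Nonconvex Q). Let $X=Z=\mathbb R$, $Y=\mathbb R^2$, $D=\mathbb R_+$ and $Q=\mathbb R^2\setminus(-\mathbb R^2_+)$. Take $F\equiv\mathbb R^2_+$ and $G\equiv\mathbb R$, with $x_0$, $y_0$ and $z_0$ all zero. The pair $(x_0,y_0)$ is Q-minimal, and $D(z_0)=D$.

For $u_1=(1,0)$ and $v_1=0$, the direction $(u_1,v_1)$ lies in $V^1\cap W^1\cap-\operatorname{bd}(Q\times D)$. Since $u_1\in\frac12(Q+u_1)\subseteq\operatorname{int}Q(u_1)$, we have

$$(-u_1,-1)\in V^2\cap W^2\cap-\operatorname{int}(Q(u_1)\times D).$$
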